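# Random-Frame SignMuon: One-Bit Distributed Muon without Alignment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

SignMuon updates a matrix parameter with a majority vote on the signs of local polar factors. Its stationarity theorem assumes that the vote is aligned with the gradient, and this assumption is known to fail. We remove the assumption by taking dithered signs in a shared Gaussian frame. Messages and votes still use one bit per entry. The resulting bound controls the nuclear norm of the gradient with absolute constants and has no signing or voting residual. Adding a polar step on the average of past votes gives linear speedup under finite variance alone. For $M$ workers sampling a common distribution, the leading term after $T$ steps is $(r\sigma^2L_\ast\Delta/(MT))^{1/4}$, where $r$ is the smaller matrix dimension. This matches the lower bound for uncompressed methods. An AllGather variant, which attaches a short scale index to each row, attains the full-precision Muon bound for every $M$ and $T$, without logarithmic factors.

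## 1 Introduction

Data-parallel optimizers must make progress from the information that workers can afford to exchange. Majority vote needs one bit per entry in each direction [2]. Muon steps along the polar factor of a momentum matrix [10], and with exact gradients its rate in spectral geometry has no dimension factor. We ask whether one method can have both properties.

Mishra et al. [13] combine the two operations in SignMuon. Their main theorem bounds the average of $\|\nabla f\|_1/\sqrt d$ for a matrix with $d$ entries, provided that the vote makes sufficiently few sign errors. Their fixed-batch $O(T^{-1/4})$ rate also assumes alignment. Smirnova and Kravatskiy [15] show that SignMuon can ascend at every step, even with one worker and exact gradients. An unconditional theorem therefore requires a change to the update.

We change the coordinates in which workers vote. Each worker multiplies its polar direction by a common Gaussian matrix, adds independent noise, and takes signs. The majority is then mapped back to the original coordinates. The expected result is an average of the local directions with positive row weights, and such weights preserve alignment. The result also has bounded spectral norm in mean square. These two facts replace the alignment assumption.

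Linear speedup needs a second argument, because local orthogonalization does not commute with averaging. We stop the Newton–Schulz iteration early, so that it is nearly linear on small singular values. The nonlinear errors of both the solver and the vote are then bounded by the progress that the vote itself makes. Consequently, either the vote decreases the objective, or the running average of votes estimates the gradient well. A step that uses both directions covers both cases.

Section 3 defines the method and Section 4 states its guarantees and costs. The appendix contains the proofs.

## 2 Related work

**Polar signs and error feedback.** The closest unconditional results are those of Smirnova and Kravatskiy [15], which use the error-feedback framework of Gruntkowska et al. [6]. Their methods sign a momentum residual before orthogonalization and average the scaled signs. They obtain an $O(T^{-1/2})$ rate for the squared gradient norm without a bound on heterogeneity. Their compressor has worst-case contraction $1/d$, and their one-bit downlink reduces the step size by a factor $\sqrt r$. They also show that error feedback on the polar output can diverge. We keep the sign after orthogonalization and lose no dimension factor in the leading term. Our bounds concern the unsquared norm and depend on heterogeneity.

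**Worker count and optimal rates.** Zhang et al. [19] give examples in which averaging local polar factors stalls or gains nothing from more workers. Zhang and Lin [20] determine the sample complexity of uncompressed optimization in spectral geometry. We use their lower bound in Section 4.2. Our momentum estimates follow Cutkosky and Mehta [5] and Mishra et al. [13].

**Randomized signs.** Chen et al. [4] add noise before voting to bring the median closer to the mean. Jin et al. [9] and Jiang et al. [8] also analyze randomized votes for coordinatewise methods. Random rotations are standard in distributed mean estimation [16, 17]. Recovering a direction in expectation from Gaussian sign measurements is standard in one-bit sensing [14]. To bound the spectral norm, we use the Gaussian smoothing argument of Barber and Kolar [1], revisited by Zou and Vershynin [21].

**Truncation and mixed steps.** Spectral truncation with a second-moment bias bound appears in robust mean estimation [12]. Combining a current direction with an averaged one resembles quasi-hyperbolic momentum [11]. Our contributions are the alignment of the decoded vote and the use of its progress to pay for truncation and voting errors.

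## 3 Random-frame SignMuon

Consider a parameter $W\in\mathbb R^{m\times n}$. After transposing if necessary, assume $m\le n$, and put $r=m$ and $d=mn$. The spectral, Frobenius, nuclear, and entrywise $\ell_1$ norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_\ast$, and $\|\cdot\|_1$. A *Gaussian matrix* has independent $N(0,1)$ entries. The $M$ workers have access to shared randomness.

### 3.1 Local direction and global vote

For a threshold $\tau>0$, let $K$ be the least nonnegative integer with $\tau(3/2)^K\ge\|X\|_{\rm F}$. Define $P_\tau(X)=Y_K$, where

$$
Y_0=\frac{X}{\tau(3/2)^K},\qquad Y_{k+1}=\tfrac12Y_k(3I-Y_k^\top Y_k). \tag{1}
$$

This is the cubic Newton–Schulz iteration used by SignMuon, scaled to have slope $1/\tau$ at zero.

At step $t$, worker $p$ draws one stochastic gradient $G_t^{(p)}$. Starting from $X_{-1}^{(p)}=0$, it computes

$$
X_t^{(p)}=\beta X_{t-1}^{(p)}+(1-\beta)G_t^{(p)},\qquad U_t^{(p)}=P_\tau(X_t^{(p)}). \tag{2}
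$$

The workers draw a fresh common $n\times n$ Gaussian matrix $\Omega_t$, which we call the *frame*. Each also draws a fresh private $m\times n$ Gaussian matrix $Z_t^{(p)}$, the *dither*. They form

$$
S_t^{(p)}=\operatorname{sign}\bigl(U_t^{(p)}\Omega_t+\sqrt M\,Z_t^{(p)}\bigr),\qquad
\bar S_t=\operatorname{sign}\Bigl(\sum_pS_t^{(p)}\Bigr),\qquad
D_t=\frac{\bar S_t\Omega_t^\top}{c_M\,n}. \tag{3}
$$

Independent shared fair coins resolve ties. The normalization is

$$
c_M=\sqrt{2M/\pi}\,\binom{2k}{k}4^{-k},\qquad k=\lfloor M/2\rfloor .
$$

To see the role of the frame, suppose that $U$ has orthonormal rows and omit the dither. Then $\operatorname{sign}(U\Omega)$ has independent fair signs, so its spectral norm is typically $O(\sqrt n)$. Moreover, $\operatorname{sign}(U\Omega)\Omega^\top/n$ has mean $\sqrt{2/\pi}\,U$. The dither gives comparable properties for a vote among arbitrary directions.

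### 3.2 A polar step on past votes

Starting from $V_{-1}=0$, every worker applies

$$
V_t=\beta V_{t-1}+(1-\beta)\tau D_t,\qquad
Q_t=D_t+\gamma P_{\tau'}(V_t),\qquad
W_{t+1}=W_t-\eta_tQ_t. \tag{4}
$$

With $\gamma=0$, the buffer $V_t$ is unnecessary, and the method is SignMuon with a frame and a dither. We use $\gamma=1/32$ for linear speedup. Neither choice requires further messages.

### 3.3 Row-scaled AllGather

Packed AllGather delivers each worker's message separately, so it also permits a weighted average. In this variant each worker has an independent frame $\Omega$, generated from the shared randomness.

Fix an integer $J\ge0$. For each row $u_i$ of its direction $U$, a worker chooses the least $a_i\in\{1,2^{-1},\dots,2^{-J}\}$ with $a_i\ge\|u_i\|_2$. It sends these scales and the signs

$$
S_{ij}=\operatorname{sign}\Bigl((U\Omega)_{ij}+\sqrt{2a_i^2-\|u_i\|_2^2}\;Z_{ij}\Bigr).
$$

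The direction in (3) is replaced by

$$
D_t=\frac{\sqrt\pi}{Mn}\sum_p\operatorname{diag}\bigl(a_t^{(p)}\bigr)\,S_t^{(p)}\bigl(\Omega_t^{(p)}\bigr)^\top. \tag{5}
$$

Equations (2) and (4) are unchanged.

## 4 Theory and communication

### 4.1 Alignment of the decoded vote

We use the objective class of [13]. The function $f$ is continuously differentiable, is bounded below by $f^\ast$, and satisfies

$$
\|\nabla f(W)-\nabla f(W')\|_\ast\le L_\ast\|W-W'\|_{\rm op} \tag{6}
$$

with $L_\ast>0$. Fix $W_0$ and a positive $\Delta\ge f(W_0)-f^\ast$, and write $g_t=\nabla f(W_t)$. Throughout, $C$ denotes an absolute constant that may change between occurrences. It never depends on $m$, $n$, $M$, or $T$.

The first theorem needs only two properties of the local solver:

$$
\|U\|_{\rm op}\le1,\qquad UX^\top\succeq0. \tag{7}
$$

They hold for $P_\tau(X)$, for the exact polar factor, and for SignMuon's Frobenius-scaled solver with any iteration count. Write $\epsilon_{\rm NS}=\|X\|_\ast-\langle X,U\rangle\ge0$ for the solver error. For $P_\tau$ it is at most $r\tau$.

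> **Theorem 1 (Unconditional stationarity).** Use the vote (3) with $\gamma=0$, deterministic steps $\eta_t>0$, and any solver satisfying (7). Put $A_T=\sum_{t<T}\eta_t$, $B_T=\sum_{t<T}\eta_t^2$, and
> $$\delta_t=\frac1M\sum_p\mathbb E\bigl[\|g_t-X_t^{(p)}\|_\ast+\epsilon_{{\rm NS},t}^{(p)}\bigr].$$
> Then
> $$\frac1{A_T}\sum_{t<T}\eta_t\,\mathbb E\|g_t\|_\ast\le\frac{2\Delta}{A_T}+\frac{CL_\ast B_T}{A_T}+\frac{18}{A_T}\sum_{t<T}\eta_t\delta_t .$$

This has the form of Theorem 1 in [13], with no hypothesis on the vote. Its residual contains only momentum and solver errors. Its stationarity measure is also stronger: $\|g\|_\ast\ge\|g\|_1/\sqrt d$, and the ratio equals $\sqrt d$ at $g=e_1e_1^\top$.

Suppose that every worker has the exact gradient, $\beta=0$, and the polar factors are exact. Then $\delta_t=0$, and a constant step gives $O(\sqrt{L_\ast\Delta/T})$. Unmodified SignMuon can ascend in this same setting [15].

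Dithering in the original coordinates cannot give dimension-free alignment. Every sign matrix $S$ has $\|S\|_{\rm op}\ge\sqrt n$. Hence any multiple $D$ of $S$ satisfies $\langle g,D\rangle\le\|g\|_\ast\|D\|_{\rm op}/\sqrt n$ at $g=e_1e_1^\top$.

### 4.2 Momentum and linear speedup

Conditionally on the history before step $t$, assume that the gradients $G_t^{(p)}$ are independent, with means $g_t^{(p)}$ and

$$
\frac1M\sum_pg_t^{(p)}=g_t,\qquad
\mathbb E\|G_t^{(p)}-g_t^{(p)}\|_{\rm F}^2\le\sigma^2,\qquad
\frac1M\sum_p\|g_t^{(p)}-g_t\|_{\rm F}^2\le\zeta^2. \tag{8}
$$

Workers sampling a common distribution have $\zeta=0$. The noise may be asymmetric and may depend on the iterate. Gradients need not be bounded.

Each theorem below specifies numbers $\varepsilon$ and $\nu$. They determine the parameters through

$$
\theta:=1-\beta=\frac{L_\ast\Delta}{T\varepsilon^2},\qquad
\eta_t=\eta=\frac{\theta\varepsilon}{L_\ast},\qquad
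\tau=\frac{\varepsilon}{r\nu},\qquad
\tau'=\frac\varepsilon r,\qquad
\gamma=\frac1{32}. \tag{9}
$$

> **Theorem 2 (Majority vote with linear speedup).** Assume (6) and (8). Use the vote (3) and the parameters (9), with $\nu=\sqrt\theta$ and
> $$\varepsilon=\max\Bigl\{\Bigl(\frac{L_\ast\Delta}{T}\Bigr)^{1/2},\ \Bigl(\frac{r\sigma^2L_\ast\Delta}{MT}\Bigr)^{1/4},\ (r\sigma^2)^{1/5}\Bigl(\frac{L_\ast\Delta}{T}\Bigr)^{3/10},\ (r\zeta^2)^{1/3}\Bigl(\frac{L_\ast\Delta}{T}\Bigr)^{1/6}\Bigr\}.$$
> Then $T^{-1}\sum_{t<T}\mathbb E\|g_t\|_\ast\le C\varepsilon$ for all $M,T\ge1$.

For $\zeta=0$, the number of steps needed to reach a prescribed accuracy $\varepsilon$ is

$$
O\left(\frac{L_\ast\Delta}{\varepsilon^2}\left[1+\Bigl(\frac{r\sigma^2}{\varepsilon^2}\Bigr)^{2/3}+\frac{r\sigma^2}{M\varepsilon^2}\right]\right).
$$

The last term dominates when $M\le(r\sigma^2/\varepsilon^2)^{1/3}$. For $\zeta>0$ the bound decays more slowly, but it has no error floor. Row scales remove the $T^{-3/10}$ term and restore the $T^{-1/4}$ rate under heterogeneity.

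> **Theorem 3 (Full-precision rate with row scales).** Assume (6) and (8). Use (5) and the parameters (9), with $\nu=\theta/M$, $J=\lceil\frac12\log_2(M/\theta)\rceil$, and
> $$\varepsilon=\max\Bigl\{\Bigl(\frac{L_\ast\Delta}{T}\Bigr)^{1/2},\ \Bigl(\frac{r(\sigma^2+\zeta^2)L_\ast\Delta}{MT}\Bigr)^{1/4}\Bigr\}.$$
> Then $T^{-1}\sum_{t<T}\mathbb E\|g_t\|_\ast\le C\varepsilon$ for all $M,T\ge1$.

When $\zeta=O(\sigma)$, this is the bound for Muon with exactly averaged gradients, up to a constant.

**Optimality.** For finite variance, Zhang and Lin [20, Theorem 3.1] prove the following, with absolute constants $c,C>0$. Suppose that $\varepsilon\le c\min\{\sqrt{L_\ast\Delta},\sigma\}$ and

$$
n\ge C\frac{L_\ast\Delta}{\varepsilon^2}\Bigl[\log\Bigl(3+\frac{L_\ast\Delta}{\varepsilon^2}\Bigr)+\log\Bigl(3+\frac\sigma\varepsilon\Bigr)\Bigr].
$$

Then every randomized method that sees only stochastic gradients needs, in the worst case, at least $c\,r\sigma^2L_\ast\Delta/\varepsilon^4$ calls to reach $\mathbb E\|\nabla f\|_\ast\le\varepsilon$.

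Their oracle is unbiased with nuclear-norm variance at most $\sigma^2$, so it satisfies (8) with $\zeta=0$. Our methods make $MT$ calls and can return a uniformly chosen iterate. Under these conditions and with $\zeta=0$, Theorem 2 is therefore optimal up to a constant for $M\le(r\sigma^2/\varepsilon^2)^{1/3}$. Theorem 3 is optimal for $M\le r\sigma^2/\varepsilon^2$.

### 4.3 Payload size and local cost

The vote (3) exchanges the same buffers as SignMuon. Both its integer AllReduce and its packed AllGather apply at unchanged cost. With a server, each worker sends $d$ bits and receives $d$ bits. The frame adds two matrix products of cost $O(mn^2)$. Taking $\gamma>0$ adds one buffer and one solver call.

A row-scaled message has $d+m\lceil\log_2(J+1)\rceil$ bits, and decoding takes $M$ matrix products. Appendix A.5 gives a server version with a downlink of $d$ bits and one scalar. It also extends the theorems to several parameter blocks.

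## 5 Conclusion

A shared Gaussian frame and a dither make the vote on polar signs aligned with dimension-free constants. A polar step on past votes then gives the optimal leading term for homogeneous workers, at SignMuon's communication cost. Row scales give the full-precision bound at every worker count.

These guarantees concern the modified update, in exact arithmetic, with parameters chosen from the problem constants. We do not know whether the last two terms in Theorem 2 are necessary for this method. We have not evaluated it experimentally.

## A Convergence guarantees and solver error

### A.1 Setup and descent inequality

Integrating (6) along a segment gives

$$
f(W+H)\le f(W)+\langle\nabla f(W),H\rangle+\tfrac{L_\ast}2\|H\|_{\rm op}^2. \tag{10}
$$

Taking $W=W_0$ and $H=-\|g_0\|_\ast\operatorname{polar}(g_0)/L_\ast$ shows that $\|g_0\|_\ast^2\le2L_\ast\Delta$.

Let $\mathcal H_t$ contain the history and the gradients of step $t$, but not that step's frames, dithers, or coins. Conditionally on $\mathcal H_t$, the local directions are fixed matrices $U_1,\dots,U_M$ with $\|U_p\|_{\rm op}\le1$. Put

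$$
\bar U=\frac1M\sum_pU_p,\qquad R=\frac1M\sum_p\|U_p\|_{\rm F}^2 .
$$

We will prove that both aggregation rules have the following properties.

- **(P1)** $\mathbb ED=M^{-1}\sum_p\Lambda_pU_p$, where each $\Lambda_p$ is diagonal with entries in $[1/2,8]$.
- **(P2)** $\|\mathbb ED-\bar U\|_\ast\le2R$.
- **(P3)** $\mathbb E\|D\|_{\rm op}^2\le C$.
- **(P4)** $\theta\,\mathbb E\|D-\mathbb ED\|_{\rm F}^2\le C(\nu^2r+\nu R)$.

By (P3) and (6), $W_t$ and $g_t$ have finite second moments. Thus all terms in (10) are integrable along a run.

### A.2 Alignment and size of the decoded vote

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Vector norms are Euclidean.

> **Lemma 4 (Spectral norm after decoding).** Let $\Omega$ be an $n\times n$ Gaussian matrix with columns $\omega_j$. Let $Y\in[-1,1]^{m\times n}$ have independent entries conditionally on $\Omega$. Suppose that column $j$ has conditional mean $h(\omega_j)$, where $h:\mathbb R^n\to\mathbb R^m$ is odd and $1$-Lipschitz. Then $\mathbb E\|Y\Omega^\top/n\|_{\rm op}^2\le C$.

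*Proof.* Fix unit vectors $x\in\mathbb R^m$ and $y\in\mathbb R^n$, and put

$$
H(\Omega)=\mathbb E[x^\top Yy\mid\Omega]=\sum_jy_j\langle x,h(\omega_j)\rangle .
$$

Since $\sum_{ij}x_i^2y_j^2=1$, Hoeffding's lemma [7] gives $\mathbb E[e^{\lambda(x^\top Yy-H)}\mid\Omega]\le e^{\lambda^2/2}$.

The function $H$ is odd, so it has mean zero. By Cauchy–Schwarz it is $1$-Lipschitz in Frobenius norm. Gaussian concentration [3, Theorem 5.5] gives $\mathbb Ee^{\lambda H}\le e^{\lambda^2/2}$. Hence $\mathbb Ee^{\lambda x^\top Yy}\le e^{\lambda^2}$, and $\Pr(x^\top Yy>s\sqrt n)\le e^{-ns^2/4}$ for $s>0$.

The two unit spheres have $1/4$-nets of sizes at most $9^m$ and $9^n$. The norm $\|Y\|_{\rm op}$ is at most twice the maximum of $x^\top Yy$ over these nets [18, Sections 4.2 and 4.4]. Since $m\le n$,

$$
\Pr\bigl(\|Y\|_{\rm op}>2s\sqrt n\bigr)\le\bigl(81e^{-s^2/4}\bigr)^n. \tag{11}
$$

The same bound holds for $\Omega$, whose bilinear forms on unit vectors are standard normal. Integrating the tails gives $\mathbb E\|Y\|_{\rm op}^4\le Cn^2$ and $\mathbb E\|\Omega\|_{\rm op}^4\le Cn^2$. Cauchy–Schwarz completes the proof. ∎

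> **Lemma 5 (The majority vote).** Rule (3) satisfies (P1)–(P3). It satisfies (P4) with $\nu=\sqrt\theta$.

*Proof.* Let $\operatorname{sgn}$ be the sign function with $\operatorname{sgn}(0)=0$. For $x\in\mathbb R^M$ and $z\sim N(0,I_M)$, define

$$
v(x)=\operatorname{sgn}\Bigl(\sum_p\operatorname{sgn}x_p\Bigr),\qquad F(x)=\mathbb E\,v(x+\sqrt Mz).
$$

Because ties are resolved fairly, $F(x)$ is the expected vote on an entry whose undithered values are $x_1,\dots,x_M$.

*Derivative bounds.* The function $F$ is smooth and odd. Differentiating the Gaussian density in a unit direction $e$ gives

$$
\partial_eF(x)=\frac{\mathbb E[v(x+\sqrt Mz)\langle e,z\rangle]}{\sqrt M},\qquad
\partial_e^2F(x)=\frac{\mathbb E[v(x+\sqrt Mz)(\langle e,z\rangle^2-1)]}{M}.
$$

We have $|v|\le1$, $\mathbb E|z_1|<1$, and $\mathbb E|z_1^2-1|=4\phi(1)<1$. Therefore

$$
\|\nabla F(x)\|\le M^{-1/2},\qquad\|\nabla F(x)-\nabla F(0)\|\le\|x\|/M. \tag{12}
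$$

Set $\chi(0)=1$, $\chi(\pm1)=1/2$, and $\chi=0$ at other integers. Worker $p$ votes $+1$ with probability $\Phi(x_p/\sqrt M)$. Conditioning on that vote gives

$$
\partial_pF(x)=\frac2{\sqrt M}\,\phi\Bigl(\frac{x_p}{\sqrt M}\Bigr)\,I_p(x),\qquad
I_p(x)=\mathbb E\,\chi\Bigl(\sum_{q\ne p}\operatorname{sgn}(x_q+\sqrt Mz_q)\Bigr). \tag{13}
$$

For either parity of $M$, we have $I_p(0)=\binom{2k}k4^{-k}$ with $k=\lfloor M/2\rfloor$. This equals $1$ for $k=0$ and is at least $1/(2\sqrt k)$ for $k\ge1$. Consequently,

$$
I_p(0)\ge(2M)^{-1/2},\qquad M\,\partial_pF(0)=c_M\ge\pi^{-1/2}>\tfrac12 . \tag{14}
$$

*The mean.* Fix a row index. Let $u_p$ be that row of $U_p$, so $\|u_p\|\le1$. For $\omega\sim N(0,I_n)$, put $x=(\langle u_p,\omega\rangle)_{p\le M}$. Then $\mathbb E\|x\|^2=\sum_p\|u_p\|^2\le M$. By Gaussian integration by parts, the corresponding row of $\mathbb ED$ is

$$
\frac{\mathbb E[F(x)\omega]}{c_M}=\frac1{c_M}\sum_p\mathbb E[\partial_pF(x)]\,u_p=\frac1M\sum_pw_pu_p,\qquad
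w_p=\frac{\mathbb E\,\partial_pF(x)}{\partial_pF(0)}. \tag{15}
$$

To prove (P1), it remains to show that $1/2\le w_p\le8$.

*Lower bound on the weights.* Let $z'\sim N(0,I_{M-1})$ and $b=(x_q/\sqrt M)_{q\ne p}$. The function $\kappa(z')=\chi(\sum_q\operatorname{sgn}z'_q)$ is even and nonnegative. For fixed $x$, shifting the Gaussian density gives

$$
I_p(x)=e^{-\|b\|^2/2}\,\mathbb E\bigl[\kappa(z')\cosh\langle b,z'\rangle\bigr]\ge e^{-\|b\|^2/2}I_p(0).
$$

By (13), $\partial_pF(x)\ge e^{-\|x\|^2/(2M)}\partial_pF(0)$. Jensen's inequality now gives $w_p\ge e^{-1/2}>1/2$.

*Upper bound on the weights.* Equation (13) gives $w_p\le\mathbb EI_p(x)/I_p(0)$. This ratio is $1$ when $M=1$, so let $M\ge2$.

For fixed $x$, the other votes are independent, with means $\mu_q$ satisfying $|\mu_q|\le|x_q|/\sqrt M$. Let $N$ count the positive ones, and put $\Sigma=\sum_{q\ne p}(1-\mu_q^2)$. For $|s|\le\pi$,

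$$
|\mathbb Ee^{\mathrm isN}|=\prod_{q\ne p}\bigl(1-(1-\mu_q^2)\sin^2(s/2)\bigr)^{1/2}\le e^{-\Sigma s^2/(2\pi^2)}.
$$

Fourier inversion gives $\max_\ell\Pr(N=\ell)\le\sqrt{\pi/(2\Sigma)}$. The values of $\chi$ sum to one on each parity class, so the same bound holds for $I_p(x)$.

If $\|x\|^2\le M^2/4$, then $\Sigma\ge M-1-M/4\ge M/4$. By Markov's inequality, the opposite event has probability at most $4/M$. Using $I_p\le1$ and (14),

$$
w_p\le\sqrt{2M}\Bigl(\sqrt{2\pi/M}+4/M\Bigr)\le2\sqrt\pi+4<8 .
$$

*The nonlinear error.* By (15), Cauchy–Schwarz, (12), and (14), the chosen row of $\mathbb ED-\bar U$ has norm at most

$$
\frac1{c_M}\,\mathbb E\|\nabla F(x)-\nabla F(0)\|\Bigl(\sum_p\|u_p\|^2\Bigr)^{1/2}\le\frac2M\sum_p\|u_p\|^2 .
$$

The nuclear norm of a matrix is at most the sum of its row norms. Summing over rows proves (P2).

*The second moments.* Given $\Omega$, the entries of $\bar S$ are independent. Column $j$ has conditional mean $h(\omega_j)$, where $h(\omega)_i=F\bigl((U_1\omega)_i,\dots,(U_M\omega)_i\bigr)$. This map is odd, and (12) gives

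$$
\|h(\omega)-h(\omega')\|^2\le\frac1M\sum_p\|U_p(\omega-\omega')\|^2\le\|\omega-\omega'\|^2 .
$$

Lemma 4 and $c_M>1/2$ prove (P3). Finally, $\mathbb E\|D-\mathbb ED\|_{\rm F}^2\le r\,\mathbb E\|D\|_{\rm op}^2\le Cr$, which gives (P4). ∎

> **Lemma 6 (Row-scaled signs).** Rule (5) satisfies $\mathbb ED=\bar U$ and (P1)–(P3). If $4^{-J}\le\theta/M$, it satisfies (P4) with $\nu=\theta/M$.

*Proof.* Consider one worker's term $D'=\sqrt\pi\operatorname{diag}(a)S\Omega^\top/n$. The argument $\xi$ of the sign $S_{ij}$ is jointly Gaussian with $\omega_j$. It has variance $2a_i^2$, and $\mathbb E[\omega_j\mid\xi]=u_i\xi/(2a_i^2)$. Thus

$$
\mathbb E[S_{ij}\omega_j]=\frac{u_i\,\mathbb E|\xi|}{2a_i^2}=\frac{u_i}{\sqrt\pi\,a_i},
$$

and $\mathbb ED'=U$. This proves (P1) with $\Lambda_p=I$, and (P2).

The matrix $Y=\operatorname{diag}(a)S$ has conditionally independent entries in $[-1,1]$. Its conditional column mean is

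$$
h(\omega)_i=a_i\Bigl[2\Phi\Bigl(\langle u_i,\omega\rangle\big/\sqrt{2a_i^2-\|u_i\|^2}\Bigr)-1\Bigr].
$$

The square root is at least $a_i$, and $2\phi\le1$. Hence $h$ is odd and $\|h(\omega)-h(\omega')\|\le\|U(\omega-\omega')\|\le\|\omega-\omega'\|$. Lemma 4 bounds $\mathbb E\|D'\|_{\rm op}^2$, and convexity gives (P3).

Row $i$ of $D'$ averages $n$ independent vectors, each with second moment $\pi a_i^2n$. Its variance is therefore at most $\pi a_i^2\le\pi(4\|u_i\|^2+4^{-J})$. Summing over rows and using independence across workers,

$$
\mathbb E\|D-\mathbb ED\|_{\rm F}^2\le\frac\pi M\bigl(4R+r4^{-J}\bigr).
$$

Multiplying by $\theta$ gives (P4). ∎

*Proof of Theorem 1.* Suppose that $X,U$ satisfy (7) and that $\Lambda$ is diagonal with entries in $[1/2,8]$. The diagonal of $UX^\top$ is nonnegative, so

$$
\langle X,\Lambda U\rangle=\sum_i\Lambda_{ii}(UX^\top)_{ii}\ge\tfrac12\langle X,U\rangle . \tag{16}
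$$

Since $\|\Lambda U\|_{\rm op}\le8$, every matrix $g$ satisfies

$$
\langle g,\Lambda U\rangle\ge\tfrac12\bigl(\|X\|_\ast-\epsilon_{\rm NS}\bigr)-8\|g-X\|_\ast
\ge\tfrac12\|g\|_\ast-9\bigl(\|g-X\|_\ast+\epsilon_{\rm NS}\bigr).
$$

Apply (P1) conditionally on $\mathcal H_t$ to obtain $\mathbb E\langle g_t,D_t\rangle\ge\frac12\mathbb E\|g_t\|_\ast-9\delta_t$. By (10) and (P3),

$$
\tfrac12\eta_t\,\mathbb E\|g_t\|_\ast\le\mathbb Ef(W_t)-\mathbb Ef(W_{t+1})+CL_\ast\eta_t^2+9\eta_t\delta_t .
$$

Sum over $t<T$ and multiply by $2/A_T$. ∎

### A.3 The early-stopped polar solver

The scalar recursion below is a variant of the one in the solver analysis of [13]. We also need to know how far $\tau P_\tau(X)$ is from $X$.

> **Lemma 7 (Solver inequalities).** The matrix $U=P_\tau(X)$ satisfies (7) and
> $$\tau\|U\|_{\rm F}^2\le\langle X,U\rangle,\qquad\|X-\tau U\|_\ast\le\langle X,U\rangle,\qquad\|X\|_\ast-\langle X,U\rangle\le r\tau .$$

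*Proof.* The case $X=0$ is immediate. Otherwise, iteration (1) preserves singular vectors and zero singular values. Write a positive singular value of $X$ as $\tau x$. The corresponding values of $Y_k$ satisfy

$$
y_0=(2/3)^Kx\in(0,1],\qquad y_{k+1}=y_k(3-y_k^2)/2 .
$$

They remain in $(0,1]$, and $y_{k+1}\le\frac32y_k$. Thus $y:=y_K\le\min\{1,x\}$, which gives (7).

Put $z_k=1/y_k-1\ge0$. Direct calculation gives

$$
z_{k+1}=\frac{2-y_k-y_k^2}{3-y_k^2}\,z_k\le\tfrac23z_k .
$$

Hence $z_K\le(2/3)^K/y_0=1/x$, or equivalently $y(1+x)\ge x$. It follows that

$$
y^2\le xy,\qquad0\le x-y\le xy,\qquad x-xy\le1 .
$$

Multiply by $\tau$, sum over the positive singular values, and use $\langle X,U\rangle=\tau\sum xy$. ∎

### A.4 Fixed-batch convergence

*Proof of Theorems 2 and 3.* In both theorems the choice of $\varepsilon$ implies

$$
\theta\le1,\qquad\frac{r\theta\sigma^2}M\le\varepsilon^2,\qquad r\nu(\theta\sigma^2+\zeta^2)\le2\varepsilon^2. \tag{17}
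$$

For Theorem 2, the four entries of the maximum give, in order, $\theta\le1$, $r\theta\sigma^2/M\le\varepsilon^2$, $r\theta^{3/2}\sigma^2\le\varepsilon^2$, and $r\theta^{1/2}\zeta^2\le\varepsilon^2$. For Theorem 3, the two entries give $\theta\le1$ and $r\theta(\sigma^2+\zeta^2)/M\le\varepsilon^2$. By Lemmas 5 and 6, (P1)–(P4) hold in both cases, so one argument proves both theorems.

For a scalar process $z$ and a matrix process $H$, write

$$
\mathsf A\,z=\frac1T\sum_{t<T}\mathbb Ez_t,\qquad(\mathcal MH)_t=\theta\sum_{s\le t}\beta^{t-s}H_s .
$$

Summing the geometric weights gives

$$
\mathsf A\|\mathcal MH\|_\ast\le\mathsf A\|H\|_\ast . \tag{18}
$$

If $H$ is a square-integrable martingale difference sequence, the cross terms in $\mathbb E\|\mathcal MH\|_{\rm F}^2$ vanish. Since $\theta^2/(1-\beta^2)\le\theta$, such a sequence satisfies

$$
\mathsf A\|\mathcal MH\|_{\rm F}^2\le\theta\,\mathsf A\|H\|_{\rm F}^2 . \tag{19}
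$$

In this notation $X^{(p)}=\mathcal MG^{(p)}$ and $V=\tau\mathcal MD$. Define

$$
\tilde g=\mathcal Mg,\qquad\bar X_t=\frac1M\sum_pX_t^{(p)},\qquad\hat D_t=\mathbb E[D_t\mid\mathcal H_t],\qquad
\Psi_t=\frac1M\sum_p\langle X_t^{(p)},U_t^{(p)}\rangle .
$$

The variable $\Psi_t$ is nonnegative and integrable. Lemma 7 gives $\tau R_t\le\Psi_t$.

*Step 1: momentum errors.* Unrolling the average gives

$$
\tilde g_t-g_t=-\beta^{t+1}g_0+\sum_{s=1}^t\beta^{t-s+1}(g_{s-1}-g_s).
$$

By (P3) and Lemma 7, $\mathbb E\|Q_t\|_{\rm op}^2\le C$. Thus (6) gives $\mathbb E\|g_{s-1}-g_s\|_\ast\le CL_\ast\eta$. Also, $T^{-1}\sum_{t<T}\beta^{t+1}\le\min\{1,(\theta T)^{-1}\}\le(\theta T)^{-1/2}$. With (9), these bounds yield

$$
\mathsf A\|\tilde g-g\|_\ast\le\sqrt{\frac{2L_\ast\Delta}{\theta T}}+\frac{CL_\ast\eta}\theta\le C\varepsilon . \tag{20}
$$

Next, $X^{(p)}-\tilde g=\mathcal M(G^{(p)}-g^{(p)})+\mathcal M(g^{(p)}-g)$. Apply (19) to the first term and Jensen's inequality to the second. By (8), (17), and $\tau=\varepsilon/(r\nu)$,

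$$
\frac1M\sum_p\mathsf A\|X^{(p)}-\tilde g\|_{\rm F}^2\le2(\theta\sigma^2+\zeta^2)\le4\tau\varepsilon . \tag{21}
$$

In $\bar X-\tilde g$ the heterogeneous means cancel, and the averaged noise has variance at most $\sigma^2/M$. Using $\|\cdot\|_\ast\le\sqrt r\|\cdot\|_{\rm F}$, (19), and (17),

$$
\mathsf A\|\bar X-\tilde g\|_\ast\le\sqrt{r\theta\sigma^2/M}\le\varepsilon . \tag{22}
$$

*Step 2: progress of the current direction.* Condition on $\mathcal H_t$ and suppress $t$. For each $p$, write $g=X^{(p)}-(X^{(p)}-\tilde g)+(g-\tilde g)$. Property (P1) and inequality (16) give

$$
\langle g,\hat D\rangle\ge\frac\Psi2-\frac8M\sum_p\|X^{(p)}-\tilde g\|_{\rm F}\|U^{(p)}\|_{\rm F}-8\|g-\tilde g\|_\ast .
$$

Use $8ab\le64a^2/\tau+\tau b^2/4$ and $\tau R\le\Psi$. Then (20) and (21) imply

$$
\mathsf A\langle g,D\rangle\ge\tfrac14\,\mathsf A\Psi-C\varepsilon . \tag{23}
$$

*Step 3: accuracy of the running average.* Since $\mathcal Mg=\tilde g$,

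$$
V-g=\tau\mathcal M(D-\hat D)+\mathcal M(\tau\hat D-\bar X)+\mathcal M(\bar X-\tilde g)+\mathcal M(\tilde g-g)+(\tilde g-g). \tag{24}
$$

The sequence $D-\hat D$ is a martingale difference sequence. By (19), (P4), $\tau r\nu=\varepsilon$, and $\tau R\le\Psi$, the first term satisfies

$$
\tau\,\mathsf A\|\mathcal M(D-\hat D)\|_\ast\le C\tau\sqrt{r(\nu^2r+\nu\,\mathsf AR)}
\le C\bigl(\varepsilon+\sqrt{\varepsilon\,\mathsf A\Psi}\bigr)\le\mathsf A\Psi+C\varepsilon .
$$

For the second term, (P2) and Lemma 7 give, at every step,

$$
\|\tau\hat D-\bar X\|_\ast\le2\tau R+\frac1M\sum_p\|\tau U^{(p)}-X^{(p)}\|_\ast\le3\Psi .
$$

By (18), this term contributes at most $3\,\mathsf A\Psi$. The last three terms of (24) contribute at most $C\varepsilon$, by (18), (20), and (22). Therefore

$$
\mathsf A\|V-g\|_\ast\le4\,\mathsf A\Psi+C\varepsilon . \tag{25}
$$

*Step 4: cancellation.* Lemma 7 and $r\tau'=\varepsilon$ give the pathwise inequality

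$$
\langle g_t,P_{\tau'}(V_t)\rangle\ge\|V_t\|_\ast-\varepsilon-\|V_t-g_t\|_\ast\ge\|g_t\|_\ast-2\|V_t-g_t\|_\ast-\varepsilon .
$$

Combine it with (23) and (25). For $\gamma=1/32$, the terms involving $\Psi$ cancel:

$$
\mathsf A\langle g,Q\rangle\ge\tfrac1{32}\,\mathsf A\|g\|_\ast+\bigl(\tfrac14-\tfrac8{32}\bigr)\mathsf A\Psi-C\varepsilon
=\tfrac1{32}\,\mathsf A\|g\|_\ast-C\varepsilon .
$$

On the other hand, summing (10) and using (9) gives

$$
\mathsf A\langle g,Q\rangle\le\frac\Delta{\eta T}+CL_\ast\eta=\varepsilon+C\theta\varepsilon\le C\varepsilon .
$$

Hence $\mathsf A\|g\|_\ast\le C\varepsilon$. ∎

### A.5 Compressed downlink and several blocks

**A server for row-scaled messages.** Let a server decode (5), store $V_t$, and form $Q_t$. It broadcasts $\|Q_t\|_{\rm op}$ together with the encoding of $Q_t/\|Q_t\|_{\rm op}$ from Section 3.3, using $J=0$ and fresh randomness. If $Q_t=0$, it encodes the zero matrix. Workers step along the decoded matrix multiplied by the broadcast scalar, which we denote by $\tilde Q_t$.

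Lemma 6 with one worker gives $\mathbb E\langle g_t,\tilde Q_t\rangle=\mathbb E\langle g_t,Q_t\rangle$ and $\mathbb E\|\tilde Q_t\|_{\rm op}^2\le C$. The executed step enters Appendix A.4 only through these two quantities. Theorem 3 therefore holds with this downlink.

**Several parameter blocks.** Suppose that the parameter consists of blocks of sizes $m_\ell\times n_\ell$, with $m_\ell\le n_\ell$. Assume that there are at most $e^{n_0}$ blocks, where $n_0=\min_\ell n_\ell$. Identify the parameter with a block-diagonal matrix. Its spectral norm is the maximum of the block norms, and its nuclear norm is their sum. Thus (6) becomes the joint smoothness condition of [13].

Apply the solver and the encoding separately to each block, and put $r=\sum_\ell m_\ell$. Conditions (7) and (P1) hold block by block. The remaining inequalities of Lemma 7, together with (P2) and (P4), follow by summing over blocks. For (P3), apply (11) to each block. Whenever $81e^{1-s^2/4}\le1$, a union bound gives

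$$
\Pr\Bigl(\max_\ell\|Y_\ell\|_{\rm op}/\sqrt{n_\ell}>2s\Bigr)\le e^{n_0}\bigl(81e^{-s^2/4}\bigr)^{n_0}\le81e^{1-s^2/4}.
$$

The frames satisfy the same bound, so the end of the proof of Lemma 4 gives (P3) for the maximum over blocks. The proofs of Theorems 1–3 then apply without change.
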